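# Exact Permutation Symmetry Has Linear Averaging Complexity Only Near the Vandermonde Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

Tahmasebi and Weber showed that enforcing *exact symmetry* by averaging has cost linear in the group size once the model contains polynomial features of sufficiently high degree. For permutations of $d$ coordinates, their degree is about $d^2/2$. Almost all of the regular representation is already accounted for at degree $O(d^{3/2})$, which raises a question: *How far can the degree be lowered while the cost stays linear?* We prove that only its lower-order terms can be improved. At degree $\binom d2-\Delta$, the cheapest exact scheme uses a fraction $\exp(-\widetilde\Theta(1+\Delta^2/d^3))$ of the group. The linear regime is therefore a window of width $d^{3/2}$, up to logarithmic factors. The saving requires negative weights: with nonnegative weights the cost is still linear at degree $\frac34\binom d2$. Our construction rests on a new fact about the sign of a permutation. Its degree in the entries of the permutation matrix is $d-1$, yet it equals a real polynomial of degree $O(\sqrt d\log^2 d)$ on almost all permutations.

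## 1 Introduction

Averaging a model over a finite group $G$ makes it invariant, at the price of $|G|$ evaluations. Tahmasebi & Weber (2026a) defined the *averaging complexity* of a function class as the smallest number of group elements for which some weighted average has the same effect. They proved that approximate symmetry always costs $O(\log|G|)$, while exact symmetry costs $|G|$ for polynomial features of high enough degree.

Their lower bound covers more models the smaller this degree is. In their worked example, $S_d$ permutes the coordinates of $\mathbb R^d$, and the degree is $d(d+1)/2-1$. It is classical that this can be replaced by
$$M:=\binom d2,$$
the degree of the Vandermonde determinant. Below $M$ the even permutations suffice. This saves only a factor of two, so it does not tell us where the linear lower bound ends.

Counting constraints suggests that it might end much lower. Every irreducible representation (irrep) $\pi$ in the class imposes $(\dim\pi)^2$ independent linear equations on the $d!$ weights. At degree $2d^{3/2}$ there are already $(1-o(1))\,d!$ such equations (Appendix A.3). This leads to our question: *Does exact permutation symmetry still need a constant fraction of the group at degrees well below $M$?*

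The answer is no. Informally:

> At degree $M-\Delta$, the averaging complexity of exact permutation symmetry is $d!\,e^{-\Delta^2/d^3}$, up to logarithmic factors in the exponent. It is linear in $d!$ for $\Delta=O(d^{3/2})$, and sublinear once $\Delta$ exceeds a constant times $d^{3/2}\log^2 d$.

Our contributions are the following.

- We construct exact schemes of size $o(d!)$ at degree $(1-o(1))M$, and we prove a nearly matching lower bound. The degree of Tahmasebi and Weber is thus asymptotically optimal, including its leading constant, even if one asks only for complexity $\Omega(|G|)$.
- We determine, up to logarithmic factors in the exponent, how rarely a low-degree polynomial can differ from the sign of a permutation. This also gives sublinear schemes for sequences and point clouds.
- We show that negative weights can reduce the cost of exact permutation symmetry by a factor of $\exp(d^{1-o(1)})$.

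## 2 Related Work

The degree bound of Tahmasebi & Weber (2026a) for $S_d$ builds on Steinberg (2014), and their approximate schemes are related to the theorem of Alon & Roichman (1994). Later work applies approximate schemes to data augmentation and to test-time inference (Tahmasebi et al., 2026; Tahmasebi & Weber, 2026b). Klintebäck et al. (2026) compare exact quadrature with random augmentation. We know of no earlier work that locates the end of the linear regime for $S_d$.

Exact schemes are weighted designs on a group. Small designs in $S_d$ have been obtained by dimension counting (Alon & Lovett, 2013) and by probabilistic methods (Kuperberg et al., 2017). The resulting size bounds are at least the number of constraints, so they give no sublinear scheme in our range. Our lower bounds adapt classical arguments: those of Rao (1947) and Stroud (1960) for real weights, and that of Plotkin (1960) for nonnegative weights. The main new ingredient is the construction.

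On the Boolean cube, interpolation on the middle layers shows that parity agrees almost everywhere with a real polynomial of roughly square-root degree; see Alman & Williams (2015). This degree is optimal (Smolensky, 1987; Aspnes et al., 1994). Alman & Williams (2017) used such interpolation to show that Hadamard matrices are not rigid. We borrow this idea and apply it twice, in the multivariate form familiar from sparse grids (Smolyak, 1963). We combine it with the dyadic decomposition used in range counting (Bentley, 1980).

## 3 Problem Statement

### 3.1 Preliminaries, Notation, and Background

We write $[d]=\{1,\dots,d\}$ and $x_+=\max\{x,0\}$. Logarithms are natural unless a base is shown. The letters $c,C$ denote positive absolute constants, and $d$ is assumed to exceed an absolute constant. For $A\subseteq[d]$, the subgroup $S_A\le S_d$ consists of the permutations that fix every point outside $A$.

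Let $S_d$ act on a domain $\mathcal X$. A *function class* is a nonzero finite-dimensional space $\mathcal F$ of real functions on $\mathcal X$ that is stable under the maps $(\rho(\sigma)f)(x)=f(\sigma^{-1}x)$. Our main example is the space $\mathcal P_k$ of polynomials of degree at most $k$ on $\mathbb R^d$.

We also need a notion of degree for functions on the group. Put $z_{ij}(\sigma)=\mathbf 1[\sigma(i)=j]$. A function $h:S_d\to\mathbb R$ has *degree at most $t$* if it is a real polynomial of degree at most $t$ in the $z_{ij}$.

### 3.2 Averaging Complexity

**Definition 1 (Tahmasebi & Weber, 2026a).** An *averaging scheme* is a function $\omega:S_d\to\mathbb R$ whose values sum to one. Its *size* is the cardinality of its support. It is *exact* for $\mathcal F$ if
$$\mathbb E_\omega[f]:=\sum_\sigma\omega(\sigma)\rho(\sigma)f$$
is invariant for every $f\in\mathcal F$. The least size of an exact scheme is $\mathsf{AC}^{\rm ex}(\mathcal F)$.

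The definition allows negative weights. We write $\mathsf{AC}^{\rm ex}_+(\mathcal F)$ for the minimum over nonnegative exact schemes.

**Definition 2 (Alternation Number).** A function $f$ is *alternating in $A$* if $\rho(\pi)f=\operatorname{sgn}(\pi)f$ for all $\pi\in S_A$. The *alternation number* $a(\mathcal F)\ge1$ is the largest size of a set in which some nonzero $f\in\mathcal F$ is alternating.

### 3.3 Properties of Exact Schemes

**Proposition 3.** *The following statements hold.*

1. *A scheme is exact for $\mathcal F$ if and only if $\mathbb E_\omega$ equals the uniform average on $\mathcal F$.*
2. *If $h:S_d\to\mathbb R$ has degree at most $d-a(\mathcal F)-1$, then*
$$\omega_h(\sigma):=\frac{1-\operatorname{sgn}(\sigma)h(\sigma)}{d!}$$
*is an exact scheme for $\mathcal F$, of size $\#\{\sigma:h(\sigma)\ne\operatorname{sgn}(\sigma)\}$.*
3. *We have $\binom{a(\mathcal P_k)}2\le k$. Moreover, $\mathsf{AC}^{\rm ex}(\mathcal P_k)=d!$ for $k\ge M$, and $\mathsf{AC}^{\rm ex}_+(\mathcal P_k)\le d!/2$ for $k<M$.*

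Appendix B contains the proof. By the second statement, a small scheme can be obtained from a low-degree polynomial that usually equals the sign.

## 4 Main Results

### 4.1 The Transition Window

Our upper bounds involve the function
$$\Psi(t):=\frac{t^2}{d\,\log d\,\log^2\!\big(\frac{d\log d}{t}\big)},\qquad 0<t\le d.$$
It is increasing and satisfies $\Psi(t/2)\ge\Psi(t)/16$. For $t\ge\log d$, we have $\Psi(t)\ge t^2/(d\log^3d)$.

**Theorem 4 (Exact Symmetry Below the Vandermonde Degree).** *Let $0\le k<M$ and $\Delta=M-k$.*

*(a) We always have $\mathsf{AC}^{\rm ex}(\mathcal P_k)\ge d!\,\big(\frac{k}{4M}\big)^d$. If $\Delta\le M/2$, then*
$$\mathsf{AC}^{\rm ex}(\mathcal P_k)\ge d!\,\exp\!\Big(-C\Big(1+\frac{\Delta^2}{d^3}\Big)\Big).$$

*(b) If $\Delta\ge Cd^{3/2}\log^2d$, then*
$$\mathsf{AC}^{\rm ex}(\mathcal P_k)\le d!\,e^{-c\Psi(\Delta/d)}\le d!\,\exp\!\Big(-\frac{c\,\Delta^2}{d^3\log^3d}\Big).$$

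The proof is in Appendix C. Linear complexity holds for $k\ge M-O(d^{3/2})$, and it forces $k\ge M-O(d^{3/2}\log^2d)$. The two exponents are closest when $k$ is a fixed fraction of $M$. For fixed $0<\eta<1$ and $k=\lfloor\eta M\rfloor$,
$$\Omega_\eta\!\Big(\frac{d}{\log d\,(\log\log d)^2}\Big)\le\log\frac{d!}{\mathsf{AC}^{\rm ex}(\mathcal P_k)}\le O_\eta(d).$$

The separation between exact and approximate symmetry persists outside the linear regime. For fixed $0<\delta<1$, part (a) gives exact complexity at least $(d!)^{\delta-o(1)}$ at degree $d^{1+\delta}$.

### 4.2 General Function Classes and the Sign

The construction uses only the alternation number of the class.

**Theorem 5 (Sublinear Exact Schemes).** *Let $\mathcal F$ be any function class for $S_d$, and put $r=d-a(\mathcal F)$. If $r\ge C\sqrt d\log^2d$, then*
$$\mathsf{AC}^{\rm ex}(\mathcal F)\le d!\,e^{-c\Psi(r)}.$$

We derive Theorem 5 in Appendix C from the next result, which is proved in Appendix D.

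**Theorem 6 (Low-Degree Polynomials for the Sign).** *For $C\sqrt d\log^2d\le t\le d$, there is a function $h:S_d\to\mathbb R$ of degree at most $t$ such that a uniformly random $\sigma$ satisfies*
$$\mathbb P\big(h(\sigma)\ne\operatorname{sgn}(\sigma)\big)\le e^{-c\Psi(t)}.$$

For uniformly random $\tau$, the polynomial $\sigma\mapsto\operatorname{sgn}(\tau)h(\tau\sigma)$ has the same error bound at every fixed input. Theorem 6 therefore bounds the real *probabilistic degree* of the sign. In contrast, the sign is orthogonal to every function of degree at most $d-2$ (see Appendix B).

*Remark 7.* Both theorems are optimal up to the logarithms in $\Psi$. For $t\le d/4$, every function of degree at most $t$ differs from the sign with probability at least $e^{-C(1+t^2/d)}$. The class of all functions on sequences in $[d-r]^d$ has alternation number $d-r$, and for $1\le r\le d/4$ its complexity is at least $d!\,e^{-C(1+r^2/d)}$. See Appendix F.

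**Example 8 (Point Clouds).** Fix $m$, and let $S_d$ permute $d$ points in $\mathbb R^m$. Let $K(a)$ be the sum of the degrees of the $a$ lowest-degree monomials in $m$ variables. It is asymptotic to a constant times $a^{1+1/m}$. At degree $K(d)$, some monomial in the point cloud has $d!$ distinct translates, so the complexity is $d!$.

If a polynomial is alternating in $a$ points, each of its monomials has distinct factors at those points, so its degree is at least $K(a)$. At degree $\eta K(d)$, with $\eta<1$ fixed, we therefore have $r=\Omega(d)$. By Theorem 5, the complexity is at most $d!\exp(-d^{1-o(1)})$.

*Remark 9.* Draisma et al. (2021) determined the shortest nonzero polynomials that vanish on matrices of bounded rank. Theorem 6 shortens the permanent on such matrices. If $h$ has degree at most $t$ and $B$ is a $d\times d$ matrix of rank less than $d-t$, then
$$\operatorname{per}B=\sum_\sigma\big(1-\operatorname{sgn}(\sigma)h(\sigma)\big)\prod_iB_{i\sigma(i)}.$$
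Indeed, each monomial of $h$ contributes a multiple of a minor of order at least $d-t$. So on matrices of corank greater than $C\sqrt d\log^2d$, the permanent is a fixed linear combination of $o(d!)$ of its monomials.

### 4.3 Negative Weights Are Necessary

**Theorem 10 (Nonnegative Schemes).** *For $0\le k<M$,*
$$\mathsf{AC}^{\rm ex}_+(\mathcal P_k)\ge\Big(1-\frac{M}{2k+2}\Big)d!.$$

Appendix E gives the proof. At $k=\lceil3M/4\rceil$, a nonnegative scheme needs at least a third of the group. With real weights, a fraction $\exp(-d^{1-o(1)})$ suffices.

## 5 Proof Sketch

### 5.1 Proof Sketch for Theorem 4

An exact scheme averages the square of any polynomial of degree at most $k/2$ correctly. Such a polynomial cannot vanish at the queried points of an orbit without vanishing on the whole orbit. On a generic orbit, these polynomials span a space whose dimension is at least the number of permutations with at most $k/2$ inversions.

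The inversion count has mean $M/2$ and standard deviation of order $d^{3/2}$, which gives the lower bound. For the upper bound, Proposition 3 lets us use a polynomial $h$ of degree about $\Delta/d$, and Theorem 6 supplies it.

### 5.2 Proof Sketch for Theorem 6

If an integer statistic usually lies in an interval of length $\ell$, its parity usually equals a polynomial of degree $\ell$ in that statistic. Applied directly to the inversion count, this gives the useless degree $d^{3/2}$.

Instead, we view $\sigma$ as $d$ points in a grid and assign each inversion to the smallest dyadic rectangle containing it. Each rectangle contributes one bit to the sign, and this bit is determined by the parities of two point counts.

Consider the rectangles that contain about $\mu$ points, and ignore logarithms. Counting points with random signs preserves parity and reduces each count to about $\sqrt\mu$. Each bit therefore costs degree $\sqrt\mu$. There are about $d/\mu$ such bits. Adding them with new random signs gives a sum of size about $\sqrt{d/\mu}$. The total degree is
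$$\sqrt\mu\cdot\sqrt{d/\mu}=\sqrt d$$
at every scale.

To reach error $\exp(-\widetilde\Omega(t^2/d))$, we cannot require each count to be typical. We interpolate on $\ell_1$-balls instead, so that all counts share one budget for deviations.

## 6 Conclusion and Future Directions

The linear lower bound for exact permutation symmetry extends only about $d^{3/2}$ below the Vandermonde degree. Beyond that window, negative weights allow a vanishing fraction of the group to reproduce the full average.

Our bounds leave a factor of $\log^2d$ in the width of the window. We also do not know whether the saving at degree $\eta M$ is $e^{\Theta(d)}$. Finally, our schemes are still very large, and we do not control the magnitude of their weights. It would be interesting to determine how the complexity passes from Theorem 10 to Theorem 4 as a bound on $\sum_\sigma|\omega(\sigma)|$ is relaxed.

## A Background for Proofs

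### A.1 Interpolation on Weighted Balls

**Lemma 11.** *Let $\theta_1,\dots,\theta_m>0$, $R\ge0$, and $\varphi:\mathbb Z^m\to\mathbb R$. There is a real polynomial that equals $\varphi$ on $\{x\in\mathbb Z^m:\sum_i\theta_i|x_i|\le R\}$ and contains only monomials $x^\alpha$ with $\sum_i\theta_i\alpha_i\le2R$.*

*Proof.* List the integers as $(\zeta_0,\zeta_1,\zeta_2,\dots)=(0,1,-1,2,-2,\dots)$, so that $j\le2|\zeta_j|$. Let
$$I=\Big\{\alpha\in\mathbb Z_{\ge0}^m:\sum_i\theta_i\alpha_i\le2R\Big\}.$$
The points $\zeta_\alpha=(\zeta_{\alpha_1},\dots,\zeta_{\alpha_m})$, for $\alpha\in I$, include the given ball. Put
$$p_\alpha(x)=\prod_{i=1}^m\prod_{j<\alpha_i}(x_i-\zeta_j).$$
Then $p_\alpha(\zeta_\beta)\ne0$ exactly when $\alpha\le\beta$ coordinatewise. If $I$ is ordered by coordinate sum, the matrix $(p_\alpha(\zeta_\beta))_{\alpha,\beta\in I}$ is triangular with nonzero diagonal. Hence a linear combination of the $p_\alpha$ interpolates $\varphi$ at all these points. Each monomial of $p_\alpha$ has exponent at most $\alpha$ coordinatewise, so its exponent lies in $I$. ∎

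### A.2 Concentration

Let $\varepsilon_1,\dots,\varepsilon_m$ be independent uniform signs, and let $x>0$. Hoeffding's inequality (1963) states that
$$\mathbb P\Big(\sum_i a_i\varepsilon_i\ge x\Big)\le\exp\Big(-\frac{x^2}{2\sum_ia_i^2}\Big).$$
If a function $Z$ of the signs changes by at most $2$ when one sign is flipped, McDiarmid's inequality (1989) states that
$$\mathbb P(Z\ge\mathbb EZ+x)\le\exp\Big(-\frac{x^2}{2m}\Big).$$

For a finite set $U\subseteq\mathbb Z^2$, let $N(U)$ be the number of points $(i,\sigma(i))$ in $U$. Thus $N(U)=\sum_{\gamma\in U}z_\gamma$, where $z_\gamma=0$ for $\gamma\notin[d]^2$.

**Lemma 12.** *For uniformly random $\sigma$, we have $\mathbb E\,e^{N(U)}\le e^{5|U|/d}$.*

*Proof.* For $j\le d$, any $j$ distinct cells are all occupied with probability at most
$$\frac{(d-j)!}{d!}\le(d!)^{-j/d}\le(e/d)^j.$$
For $j>d$ the probability is zero. Expanding $e^{N(U)}=\prod_{\gamma\in U}(1+(e-1)z_\gamma)$ gives
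$$\mathbb E\,e^{N(U)}\le\Big(1+\frac{e(e-1)}d\Big)^{|U|}\le e^{5|U|/d}.\qquad∎$$

### A.3 Representations of the Symmetric Group

The irreps $\pi_\lambda$ of $S_d$ are real and are indexed by Young diagrams $\lambda$ with $d$ boxes. Let $\operatorname{col}(\lambda)$ and $\operatorname{row}(\lambda)$ count the unordered pairs of boxes in a common column and in a common row, respectively. Their sum is at most $M$. We use two classical facts.

- The irrep $\pi_\lambda$ occurs among the polynomials of degree $\operatorname{col}(\lambda)$ (Specht, 1935).
- The sum of all transpositions acts on $\pi_\lambda$ as the scalar $\operatorname{row}(\lambda)-\operatorname{col}(\lambda)$. This is Frobenius's formula; see Diaconis & Shahshahani (1981).

The constraint count in the introduction follows from the first fact. A diagram with at most $3\sqrt d$ rows has $\operatorname{col}(\lambda)\le2d^{3/2}$. Such diagrams account for a $1-o(1)$ fraction of $\sum_\lambda(\dim\pi_\lambda)^2=d!$ (Vershik & Kerov, 1977). This count is not used in the proofs.

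## B Proof of Proposition 3

*Proof.* **(1)** Let $\Pi$ be the uniform average. The weights sum to one, so $\Pi\,\mathbb E_\omega=\Pi$. If $\mathbb E_\omega[f]$ is invariant, then $\mathbb E_\omega[f]=\Pi\,\mathbb E_\omega[f]=\Pi f$. The converse is immediate.

**(2)** Consider a monomial in the $z_{ij}$ of degree at most $d-a(\mathcal F)-1$. On $S_d$ it is either zero or the indicator of a coset $\tau S_A$, where $A$ is the set of unconstrained positions. We have $|A|\ge a(\mathcal F)+1\ge2$, so the sign sums to zero over this coset. For $f\in\mathcal F$,
$$\sum_{\sigma\in\tau S_A}\operatorname{sgn}(\sigma)\rho(\sigma)f=\operatorname{sgn}(\tau)\rho(\tau)\sum_{\pi\in S_A}\operatorname{sgn}(\pi)\rho(\pi)f=0,$$
because the last sum lies in $\mathcal F$ and is alternating in $A$. By linearity, $\omega_h$ sums to one and $\mathbb E_{\omega_h}=\Pi$ on $\mathcal F$. The weight $\omega_h(\sigma)$ vanishes exactly when $h(\sigma)=\operatorname{sgn}(\sigma)$.

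**(3)** A polynomial that is alternating in $A$ is divisible by $\prod_{i<j,\ i,j\in A}(x_i-x_j)$. This proves the first assertion. If $k<M$, it follows that $a(\mathcal P_k)\le d-1$. Part (2) with $h=-1$ then gives a nonnegative scheme of size $d!/2$. If $k\ge M$, the monomial $x_2x_3^2\cdots x_d^{d-1}$ has $d!$ linearly independent translates, so part (1) forces uniform weights. ∎

## C Proofs of Theorems 4 and 5

### C.1 The Lower Bound

*Proof of Theorem 4(a).* Fix $y\in\mathbb R^d$ with distinct coordinates. The monomials $x^\alpha$ with $0\le\alpha_i\le d-i$, which go back to Artin (1944), are linearly independent on the orbit of $y$.

We verify this by induction on $d$, the case $d=1$ being trivial. Suppose that a linear combination vanishes on the orbit. View it as a combination of monomials in $x_2,\dots,x_d$ whose coefficients are polynomials in $x_1$ of degree at most $d-1$. Set $x_1=y_j$ and apply the induction hypothesis to the remaining coordinates of $y$. Every coefficient then vanishes at $y_j$. This holds for all $d$ values of $j$, so every coefficient is zero.

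Let $\omega$ be exact for $\mathcal P_k$, and consider those of the above monomials that have degree at most $k/2$. Suppose they outnumber the support of $\omega$. Then some nontrivial real combination $p$ of them vanishes at $\sigma^{-1}y$ for every $\sigma$ in the support. Since $p^2\in\mathcal P_k$, Proposition 3(1) gives
$$0=\sum_\sigma\omega(\sigma)p(\sigma^{-1}y)^2=\frac1{d!}\sum_\sigma p(\sigma^{-1}y)^2,$$
which contradicts independence. Hence
$$\mathsf{AC}^{\rm ex}(\mathcal P_k)\ge d!\;\mathbb P(E),\qquad E=\Big\{\sum_{i=1}^dU_i\le k/2\Big\},\tag{C.1}$$
where the $U_i$ are independent and $U_i$ is uniform on $\{0,\dots,i-1\}$.

Put $\beta=k/(2M)$. The event $E$ holds if $U_i\le\beta(i-1)$ for every $i$. The $i$th condition allows $\lfloor\beta(i-1)\rfloor+1\ge\beta i/2$ values. Therefore $\mathbb P(E)\ge(k/(4M))^d$, which is the first bound. If $d^2/18\le\Delta\le M/2$, this is at least $8^{-d}\ge e^{-C\Delta^2/d^3}$.

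It remains to treat $\Delta\le d^2/18$. Put $V_i=U_i-(i-1)/2$, so that $E=\{\sum_iV_i\le-\Delta/2\}$. Define $D>0$ and $\nu$ by
$$D^2=\sum_i\mathbb EV_i^2=\frac{d(d-1)(2d+5)}{72}\ge\frac{d^3}{36},\qquad \nu=\frac{\Delta}{2D^2}+\frac2D.$$
For $d\ge144$, we have $\nu\le18\Delta/d^3+12/d^{3/2}\le2/d$. Since $|V_i|\le d/2$, the product $W=\prod_i(1-\nu V_i)$ is a probability density.

Under this density the $V_i$ remain independent. Their means become $-\nu\,\mathbb EV_i^2$, and their second moments are unchanged because $\mathbb EV_i^3=0$. Their sum therefore has mean $-\Delta/2-2D$ and variance at most $D^2$. Chebyshev's inequality gives $\mathbb E[W\mathbf 1_E]\ge3/4$. Moreover,
$$\mathbb EW^2=\prod_i(1+\nu^2\,\mathbb EV_i^2)\le e^{\nu^2D^2}.$$
By the Cauchy–Schwarz inequality,
$$\mathbb P(E)\ge\frac9{16}e^{-\nu^2D^2}\ge\frac9{16}\exp\Big(-\Big(\frac{3\Delta}{d^{3/2}}+2\Big)^2\Big).$$
Together with (C.1), this proves the second bound. ∎

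### C.2 The Upper Bounds

*Proof of Theorem 5.* Apply Theorem 6 with $t=r/2\le r-1$, and then apply Proposition 3(2). The bound follows from $\Psi(r/2)\ge\Psi(r)/16$. ∎

*Proof of Theorem 4(b).* Write $a=a(\mathcal P_k)$. Proposition 3(3) gives
$$\Delta\le\binom d2-\binom a2\le(d-a)d.$$
Thus $r=d-a\ge\Delta/d$. Apply Theorem 5 and the monotonicity of $\Psi$. ∎

## D Proof of Theorem 6

*Proof.* We construct $h$ from random signs and show that it equals the sign whenever two events occur. The probabilities of these events are bounded in Claims 13 and 14.

**Parameters.** Put
$$L=\lceil\log_2d\rceil+1,\qquad R=t/8,\qquad u=dL/R,\qquad\kappa=\log u.$$
If the constant $C$ in the theorem is large enough, then $1000\sqrt d\,L^2\le R\le d/8$. Consequently,
$$24\le u\le\frac{\sqrt d}{1000L},\qquad 3\le\kappa\le L,\qquad u^2\ge60\kappa.\tag{D.1}$$

We work in the grid $[2^{L-1}]^2$, whose side length lies in $[d,2d)$. A *dyadic interval* is obtained from $[2^{L-1}]$ by halving zero or more times. A *rectangle* is a product of two dyadic intervals. Its *shape* is its pair of side lengths, and its *mass* is $\mu(Q)=|Q|/d$. There are at most $L$ shapes of each mass $\mu$. The rectangles of one such shape tile the grid, and there are at most $4d/\mu$ of them.

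Choose numbers $\mu_0,\mu_1$ of the form $2^j/d$ with
$$3\kappa\le\mu_0<6\kappa,\qquad 6400\,\kappa u^2\le\mu_1<12800\,\kappa u^2.$$
By (D.1), we have $2\mu_1<d$. Let $\Gamma=\{\mu_0,2\mu_0,4\mu_0,\dots,2\mu_1\}$. Its cardinality $q$ satisfies
$$2\le q\le\log_2(18000u^2)\le10\kappa.$$

Let $\mathcal R$ be the family of rectangles with mass in $\Gamma$, and let $\mathcal T\subseteq\mathcal R$ consist of those with mass $\mu_1$. Every rectangle in $\mathcal R$ has area at least $9d$, so both its sides have length at least two. If $J$ is the number of shapes in $\mathcal R$, then
$$J\le Lq\le10L\kappa,\qquad\sum_{Q\in\mathcal R}N(Q)=dJ.\tag{D.2}$$

Define $\theta_\mu=20\sqrt{\mu\kappa}$ and $\theta_Q=\theta_{\mu(Q)}$. Then
$$\sum_{Q\in\mathcal T}\theta_Q\le\frac{4dL}{\mu_1}\cdot20\sqrt{\mu_1\kappa}\le\frac{dL}{u}=R,\tag{D.3}$$
$$\sum_{Q\in\mathcal R}\theta_Q^2\le1600\,dJ\kappa\le16000\,dL\kappa^2.\tag{D.4}$$

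**Decomposing the sign.** Consider a rectangle $Q=I\times I'$ whose sides both have length at least two. Let $Q^+$ be the product of the lower half of $I$ and the upper half of $I'$. Let $Q^-$ be the opposite quadrant.

Two points $(i,\sigma(i))$ and $(i',\sigma(i'))$, with $i\ne i'$, lie in a unique smallest rectangle $Q$. They form an inversion exactly when one lies in $Q^+$ and the other in $Q^-$. Conversely, $Q$ is the smallest rectangle containing any such pair. Hence the number of inversions is
$$\operatorname{inv}(\sigma)=\sum_QN(Q^+)N(Q^-),\tag{D.5}$$
where the sum runs over all rectangles with both sides of length at least two.

We group the terms of (D.5) into bits with values in $\{0,1\}$.

- Assign each rectangle of mass at most $\mu_0$ to one fixed rectangle of mass $\mu_0$ that contains it. One exists, by repeatedly doubling a side. For $Q$ of mass $\mu_0$, let $b_Q$ be the sum modulo two of the terms assigned to $Q$.
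- For $Q\in\mathcal R$ of mass greater than $\mu_0$, let $b_Q=N(Q^+)N(Q^-)\bmod2$.
- Let $b_*$ be the sum modulo two of the terms with mass greater than $2\mu_1$.

These bits depend only on $\sigma$, and
$$\operatorname{sgn}(\sigma)=(-1)^{b_*}(-1)^{\sum_{Q\in\mathcal R}b_Q}.\tag{D.6}$$

**Signed counts.** We cut each $Q\in\mathcal R$ into *parts*. If $Q$ has mass $\mu_0$, its parts are its single cells. Otherwise it has three parts: $Q^+$, $Q^-$, and the remainder.

Choose independent uniform signs $\xi_Q$ and $\varepsilon_{Q,\gamma}$, for $Q\in\mathcal R$ and $\gamma\in Q$, independently of $\sigma$. Define
$$v_Q=\Big(\sum_{\gamma\in B}\varepsilon_{Q,\gamma}z_\gamma\Big)_{B\text{ a part of }Q},\qquad T_\mu=\sum_{Q:\ \mu(Q)=\mu}\xi_Qb_Q\quad(\mu\in\Gamma).$$

For fixed signs, every coordinate of $v_Q$ is an integer-valued function of degree at most one. The coordinate indexed by $B$ has the same parity as $N(B)$. Thus $v_Q$ determines both $b_Q$ and the parity of $N(Q)$.

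The quadrants that occur in $b_*$ have mass at least $\mu_1$. Each of them is therefore a disjoint union of members of $\mathcal T$. It follows that $(v_Q)_{Q\in\mathcal T}$ determines $b_*$.

The two events are
$$E_1=\Big\{\sum_{\mu\in\Gamma}\theta_\mu|T_\mu|\le R\Big\},\qquad E_2=\Big\{\sum_{Q\in\mathcal R}\big(\|v_Q\|_1-\theta_Q\big)_+\le R\Big\}.$$

**First interpolation.** Fix the signs. Apply Lemma 11 to the function $x\mapsto(-1)^{\sum_\mu x_\mu}$ on $\mathbb Z^\Gamma$, with weights $\theta_\mu$ and radius $R$. Call the resulting polynomial $p$. Substitute $T_\mu$ for $x_\mu$, expand, and use $b_Q^2=b_Q$. This gives an identity, valid for every $\sigma$, of the form
$$p\big((T_\mu)_\mu\big)=\sum_{S\in\mathcal S}c_S\prod_{Q\in S}b_Q,\qquad\mathcal S=\Big\{S\subseteq\mathcal R:\sum_{Q\in S}\theta_Q\le2R\Big\}.$$
Only sets in $\mathcal S$ occur, because each term of $\prod_\mu T_\mu^{\alpha_\mu}$ involves at most $\alpha_\mu$ rectangles of mass $\mu$. The coefficients $c_S$ do not depend on $\sigma$.

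We have $\sum_\mu T_\mu\equiv\sum_Qb_Q\pmod2$. So on $E_1$, equation (D.6) becomes
$$\operatorname{sgn}(\sigma)=\sum_{S\in\mathcal S}c_S\,\varphi_S(\sigma),\qquad\varphi_S:=(-1)^{b_*}\prod_{Q\in S}b_Q.\tag{D.7}$$

**Second interpolation.** For $S\in\mathcal S$, let $w_S$ be the concatenation of the vectors $v_Q$ with $Q\in S\cup\mathcal T$. The value $\varphi_S(\sigma)$ is a function of $w_S(\sigma)$. Extend this function arbitrarily to all integer vectors. Lemma 11, with unit weights and radius $4R$, gives a polynomial $p_S$ of degree at most $8R$ such that
$$p_S(w_S(\sigma))=\varphi_S(\sigma)\quad\text{whenever}\quad\|w_S(\sigma)\|_1\le4R.$$
On $E_2$, this condition holds for all $S\in\mathcal S$ simultaneously. Indeed, by (D.3),
$$\|w_S\|_1\le\sum_{Q\in S\cup\mathcal T}\theta_Q+\sum_{Q\in\mathcal R}\big(\|v_Q\|_1-\theta_Q\big)_+\le2R+R+R.$$

Now define
$$h(\sigma):=\sum_{S\in\mathcal S}c_S\,p_S(w_S(\sigma)).$$
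For every choice of the signs, $h$ has degree at most $8R=t$. By (D.7), it equals $\operatorname{sgn}(\sigma)$ on $E_1\cap E_2$.

**The error probability.** Put
$$s=\frac{R^2}{32000\,dL\kappa^2}.$$
In the following claims, the probabilities are over both $\sigma$ and the signs.

**Claim 13.** $\mathbb P(E_1^c)\le2^qe^{-s}$.

**Claim 14.** $\mathbb P(E_2^c)\le2e^{-s}$.

Since $R\ge1000\sqrt d\,L^2$ and $\kappa\le L$, we have $s\ge20\kappa\ge2q$. The claims therefore give
$$\mathbb P\big(h(\sigma)\ne\operatorname{sgn}(\sigma)\big)\le(2^q+2)e^{-s}\le e^{q-s}\le e^{-s/2}.$$
By averaging, some fixed choice of the signs satisfies the same bound over $\sigma$ alone. Finally, $L=O(\log d)$ and $\kappa=O(\log(d\log d/t))$, so $s/2\ge c\Psi(t)$. ∎

### D.1 Proof of Claim 13

*Proof.* Condition on $\sigma$, which fixes the bits $b_Q$. We have
$$\sum_\mu\theta_\mu|T_\mu|=\max_{\iota\in\{\pm1\}^\Gamma}\ \sum_{Q\in\mathcal R}\iota_{\mu(Q)}\theta_Qb_Q\,\xi_Q.$$
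For each $\iota$, the squared coefficients of the $\xi_Q$ sum to at most $16000\,dL\kappa^2$, by (D.4). Hoeffding's inequality shows that the corresponding sum exceeds $R$ with probability at most $e^{-s}$. A union bound over the $2^q$ choices of $\iota$ proves the claim. ∎

### D.2 Proof of Claim 14

*Proof.* Fix an ordering of the cells. In each $Q\in\mathcal R$, keep the first $\lceil6\mu(Q)\rceil$ occupied cells, or all of them if there are fewer. At most $7\mu(Q)$ cells are kept. Let $v_Q'$ be defined like $v_Q$, using only the kept cells. Then
$$\sum_{Q\in\mathcal R}\big(\|v_Q\|_1-\theta_Q\big)_+\le Y+Z,$$
where
$$Y=\sum_{Q\in\mathcal R}\big(N(Q)-6\mu(Q)\big)_+,\qquad Z=\sum_{Q\in\mathcal R}\big(\|v_Q'\|_1-\theta_Q\big)_+.$$
It suffices to show that $\mathbb P(Y>R/3)\le e^{-s}$ and $\mathbb P(Z>2R/3)\le e^{-s}$.

**Bounding $Y$.** Write $Y=Y_1+\dots+Y_J$, with one summand for each shape. Suppose that shape $j$ has mass $\mu$ and tiles $Q_1,\dots,Q_m$. Then $m\le4d/\mu\le d$ and $e^{-\mu}\le e^{-3\kappa}=u^{-3}$. The tiles are disjoint, so Lemma 12 gives
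$$
\begin{aligned}
\mathbb E\,e^{Y_j}&\le\mathbb E\prod_{i=1}^m\big(1+e^{N(Q_i)-6\mu}\big)
=\sum_{I\subseteq[m]}e^{-6\mu|I|}\,\mathbb E\,e^{N(\bigcup_{i\in I}Q_i)}\\
&\le(1+e^{-\mu})^m\le e^{d/u^3}.
\end{aligned}
$$
By convexity, $\mathbb E\,e^{Y/J}\le J^{-1}\sum_j\mathbb E\,e^{Y_j}\le e^{d/u^3}$. From (D.1) and (D.2),
$$\frac d{u^3}=\frac R{Lu^2}\le\frac R{60L\kappa},\qquad\frac R{3J}\ge\frac R{30L\kappa}.$$
Markov's inequality now gives
$$\mathbb P(Y>R/3)\le\exp\Big(-\frac R{60L\kappa}\Big)\le e^{-s},$$
where the last step uses $R\le d$.

**Bounding $Z$.** Condition on $\sigma$, which fixes the kept cells. A rectangle of mass $\mu_0$ contributes nothing to $Z$, because $\mu_0<6\kappa$ implies
$$\|v_Q'\|_1\le7\mu_0\le20\sqrt{\mu_0\kappa}=\theta_Q.$$

For any other $Q\in\mathcal R$, the vector $v_Q'$ has three coordinates. Its $\ell_1$-norm is therefore the maximum of eight sums, each consisting of at most $7\mu(Q)$ independent uniform signs. By Hoeffding's inequality,
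$$\mathbb P\big(\|v_Q'\|_1>\theta_Q\mid\sigma\big)\le8e^{-400\kappa/14}\le u^{-3}.$$
We also have $\|v_Q'\|_1\le N(Q)$. Hence (D.1) and (D.2) give
$$\mathbb E[Z\mid\sigma]\le\frac{dJ}{u^3}\le\frac{10\kappa R}{u^2}\le\frac R3.$$

Given $\sigma$, the variable $Z$ depends on at most $dJ$ of the signs $\varepsilon_{Q,\gamma}$. Flipping one of them changes a single coordinate of a single $v_Q'$ by $2$, so it changes $Z$ by at most $2$. McDiarmid's inequality yields
$$\mathbb P(Z>2R/3\mid\sigma)\le\exp\Big(-\frac{R^2}{18dJ}\Big)\le\exp\Big(-\frac{R^2}{180\,dL\kappa}\Big)\le e^{-s}.\qquad∎$$

## E Proof of Theorem 10

*Proof.* We may assume that $2k+2>M$. Let $\omega\ge0$ be exact for $\mathcal P_k$, and write $\omega=1/d!+\omega_0$. Inner products and norms refer to counting measure on $S_d$.

By Proposition 3(1) and Appendix A.3, we have $\sum_\sigma\omega(\sigma)\pi_\lambda(\sigma)=0$ for every nontrivial $\pi_\lambda$ with $\operatorname{col}(\lambda)\le k$. In addition, $\omega_0$ sums to zero. So $\omega_0$ lies in the isotypic components of the regular representation with $\operatorname{col}(\lambda)\ge k+1$.

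Let $(H\phi)(\sigma)=\sum_\tau\phi(\tau\sigma)$, where $\tau$ ranges over the transpositions. This self-adjoint operator has eigenvalue $M$ on constants. On the components just described, its eigenvalues satisfy
$$\operatorname{row}(\lambda)-\operatorname{col}(\lambda)\le M-2\operatorname{col}(\lambda)\le M-2k-2.$$
Since $\omega$ is nonnegative,
$$0\le\langle\omega,H\omega\rangle\le\frac M{d!}-(2k+2-M)\|\omega_0\|_2^2.$$
It follows that
$$\|\omega\|_2^2=\frac1{d!}+\|\omega_0\|_2^2\le\frac1{d!}\cdot\frac{2k+2}{2k+2-M}.$$
The Cauchy–Schwarz inequality gives $1\le\operatorname{size}(\omega)\|\omega\|_2^2$, and the theorem follows. ∎

## F Proof of the Claims in Remark 7

*Proof.* Let $h$ have degree at most $t\le d/4$. We may take $t$ to be an integer. Put $k=\binom{d-t}2-1$. Then $M-k\le td+1$, and $k\ge M/2$ for large $d$. Theorem 4(a) gives
$$\mathsf{AC}^{\rm ex}(\mathcal P_k)\ge d!\,e^{-C(1+t^2/d)}.\tag{F.1}$$
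By Proposition 3(3), we have $a(\mathcal P_k)\le d-t-1$, so $\omega_h$ is exact for $\mathcal P_k$. Its size is the number of permutations on which $h$ differs from the sign. The first claim now follows from (F.1).

Next, let $\mathcal F$ consist of all functions on $[\ell]^d$, where $\ell=d-r$. A function that is alternating in $A$ vanishes on every sequence with a repeated letter in the positions of $A$. Thus $a(\mathcal F)\le\ell$. Antisymmetrizing the indicator of a sequence over $\ell$ positions with distinct letters shows that equality holds.

Put $k=\binom{\ell+1}2-1$. A monomial of degree at most $k$ has at most $\ell$ distinct exponents, since $\ell+1$ distinct nonnegative integers sum to at least $\binom{\ell+1}2$. Renaming the exponents as letters identifies the span of its translates with a subrepresentation of $\mathcal F$. Hence every scheme that is exact for $\mathcal F$ is exact for $\mathcal P_k$. The second claim follows from (F.1) with $t=r-1$. ∎
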